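# Branching Analysis of Linear Causal Bandits: Minimax Regret on Known and Unknown Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of causal bandits on linear structural equation models with soft interventions. For in-degree $d$ and depth $L$, the best previous bounds were $\Omega(d^{L-3/2}\sqrt T)$ and $\tilde O(d^{L-1/2}\sqrt T)$, with a further factor exponential in $L$ when the graph is unknown. We show that for large $T$ the rate is $\tilde\Theta(d^{L-1}\sqrt T)$ in both cases. For unknown graphs we use the regularity assumption of prior work, and prove that it cannot be dropped. We also find the rate on every individual known graph: it is $\tilde\Theta(\Pi\sqrt T)$, where $\Pi$ is the number of internal vertices of the tree obtained by unrolling the graph from its reward node. The analysis treats this tree as a trajectory of branching reinforcement learning. A law of total variance shows that estimation errors at different nodes interact only at second order.

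## 1 Introduction

In a causal bandit (Lattimore et al., 2016), a learner repeatedly intervenes on a system of variables, observes all of them, and collects one of them as reward. Interventions often modify a mechanism without removing it, as when a drug changes how a gene responds to its regulators. Linear causal bandits with soft interventions (Varici et al., 2023) are a basic model of this situation. Each of $N$ variables has two unknown linear mechanisms, so there are $2^N$ actions.

The optimal regret in this model has been open. For weights and noises bounded by one, Yan and Tajer (2024) prove

- a lower bound $\Omega(d^{L-3/2}\sqrt T)$,
- an upper bound $\tilde O(d^{L-1/2}\sqrt T)$ for known graphs, and
- an upper bound with leading term $\tilde O((\kappa d)^{L-1/2}\sqrt T)$, where $\kappa>1$, for unknown graphs.

They point out the two remaining gaps, $d$ and $\kappa^{L-1/2}$. We close both.

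Our starting point is the branching reinforcement learning (RL) model of Du and Chen (2022). There an episode is an exponentially large tree, and regret is controlled by the number of triggered vertices and by their total variance. Read backwards from its reward node, a linear structural equation model is such a tree. Variables act as states, parents as successor states, and edge weights as trigger probabilities.

The transfer raises three difficulties. (i) The features of a node are the means of its parents, which must themselves be estimated. Losing a constant factor at each layer costs a factor exponential in $L$. (ii) A node may have many parents whose means no action can change, and a regression confidence set pays for all of them. (iii) On an unknown graph, an optimistic model can send its errors along different false edges in every round.

Our contributions are as follows.

- We give an algorithm, $\mathtt{BranchCB}$, whose leading regret term depends on the true total effects and noise variances, without knowing either (Theorem 6).
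- For every known graph $G$ and $T\ge d^{O(L)}$, we show that the minimax regret is $\tilde\Theta(\Pi(G)\sqrt T)$. The worst case over graphs is $\tilde\Theta(d^{L-1}\sqrt T)$, already for $T\ge d^4+L^2$. Under a Euclidean bound on the weights, the rate for large $T$ is $\tilde\Theta(d^{L/2}\sqrt T)$ (Corollary 7, Theorems 8 and 9).
- For unknown graphs under the regularity assumption of Yan and Tajer (2024), the rate for large $T$ remains $\tilde\Theta(d^{L-1}\sqrt T)$ (Theorems 10 and 11). Without the assumption, an extra factor $\Omega(2^{L/2}/d^2)$ is unavoidable (Theorem 2).

All proofs are in the Appendix.

## 2 Related Work

**Causal Bandits.** Lattimore et al. (2016) and Lu et al. (2020) study hard interventions, and Feng and Chen (2023) study combinatorial interventions in binary generalized linear models. Varici et al. (2023) consider soft interventions in linear models with weight vectors of Euclidean norm at most one, under a slightly different normalization of the noise. They prove the bounds $\tilde O(d^{L+1/2}\sqrt{NT})$ and $\Omega(d^{L/2-2}\sqrt T)$. Yan et al. (2024) improve the upper bound to $\tilde O(d^{L-1/2}\sqrt T)$. The closest work is Yan and Tajer (2024). We adopt their model and their procedure for finding ancestors.

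**Variance-Aware Learning.** Azar et al. (2017) use the law of total variance to obtain minimax regret in episodic RL. Du and Chen (2022) extend this law and the value difference lemma to tree-structured trajectories. We follow their plan, but our weights are signed and our branches share noise, so we prove the versions we need.

Several other tools are borrowed. Confidence sets built from clipped test functions come from Zhang et al. (2021). Our potential lemma adapts the eluder argument of Russo and Van Roy (2013). Using fitted values as instruments, and reducing a remainder to a product of two errors, are familiar from econometrics (Chernozhukov et al., 2018).

## 3 Problem Formulation

**Linear Structural Equation Model.** Let $G$ be a directed acyclic graph on $[N]$. Every node has at most $d\ge2$ parents, and every directed path has at most $L\ge2$ edges. Write $\mathrm{Pa}(i)$ and $\mathrm{An}(i)$ for the parents and strict ancestors of $i$. Nodes without parents form the set $\mathcal S$ of *sources*, and $\mathcal I=[N]\setminus\mathcal S$. The reward node is $N\in\mathcal I$.

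Node $i$ has two unknown weight vectors $\theta_i^0,\theta_i^1\in[-1,1]^N$, both supported on $\mathrm{Pa}(i)$. An action $a\in\{0,1\}^N$ generates
$$X_i=\langle\theta_i^{a_i},X\rangle+\varepsilon_i,\qquad i\in[N].$$
The noises are independent, lie in $[-1,1]$, and have known means $\nu_i$. Their laws are otherwise unknown, and their variances $\sigma_i^2$ may be zero. The means satisfy the branching Bellman equation
$$\mu_i(a)=\nu_i+\langle\theta_i^{a_i},\mu(a)\rangle.\tag{1}$$
Let $B_a$ be the matrix with rows $\theta_i^{a_i}$, and let $R_a=(I-B_a)^{-1}$. The *total effect* of $i$ on the reward is $w_i(a)=(R_a)_{Ni}$. The absolute row sums of $R_a$ are at most $M:=2d^L$.

**The Unrolled Tree.** The vertices of the tree are the strings $\pi=\langle i_0,\dots,i_\ell\rangle$ with $i_0=N$ and $i_{k+1}\in\mathrm{Pa}(i_k)$. Such a vertex has level $|\pi|=\ell$, label $i_\ell$, and weight $W_\pi(a)=\prod_k(B_a)_{i_ki_{k+1}}$. By the path rule (Wright, 1934), $w_i(a)$ is the sum of $W_\pi(a)$ over the vertices with label $i$. Let $P_i$ be the number of these vertices, so that $|w_i(a)|\le P_i$. The number of internal vertices is
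$$\Pi(G)=\sum_{i\in\mathcal I}P_i .$$

**Online Game.** The learner knows $d,L,\nu$ and $T\ge2$. In round $t$ it chooses $a_t$ and observes the whole vector $X_t$, generated with fresh noise. Its regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_a\mu_N(a)-\mu_N(a_t)\Big).$$
We write $\iota=\ln(NMT)$. The symbol $\Lambda$ denotes a quantity of the form $(NM\iota)^c$, where the absolute constant $c$ may change from one occurrence to the next.

For unknown graphs only, we make the following assumption of Yan and Tajer (2024). As in their algorithm, a node counts as its own descendant. Let $\mathbf e_i$ be the $i$-th unit vector.

**Assumption 1 (Intervention Regularity).** There is a known $\eta>0$ such that $|\mu_j(\mathbf e_i)-\mu_j(0)|\ge\eta$ for every $i\in\mathcal I$ and every descendant $j$ of $i$.

Without this assumption, the known-graph rate is out of reach.

**Theorem 2.** *Let $L\ge7$ and $T\ge(2d^2)^L$. If $G$ is unknown and Assumption 1 is not imposed, every algorithm has expected regret $\Omega(2^{L/2}d^{L-3}\sqrt T)$ on some instance.*

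The construction has $2^{L-3}$ switches and penalizes turning on more than one. A weak hidden edge leaves one switch, and the rest of the graph amplifies it. The learner must therefore try the switches one at a time.

## 4 Properties of the Unrolled Tree

### 4.1 Value Difference Lemma and Law of Total Variance

**Lemma 3 (Value Difference).** *Let $B,\tilde B$ be weight matrices with acyclic supports, and let $\Delta=B-\tilde B$. Put $R=(I-B)^{-1}$, $\tilde R=(I-\tilde B)^{-1}$, $\mu=R\nu$ and $\tilde\mu=\tilde R\nu$. Then*
$$\mu-\tilde\mu=R\Delta\tilde\mu=\tilde R\Delta\mu=R\Delta\mu-\tilde R\Delta R\Delta\mu.$$

The first form weights local errors by true effects, and the second by estimated effects. The third separates a first-order term from an interaction term.

**Lemma 4 (Law of Total Variance).** *For every $u\in\mathbb R^N$ and every action $a$,*
$$\mathrm{Var}_a\langle u,X\rangle=\sum_{k}(u^\top R_a)_k^2\,\sigma_k^2 .$$

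**Remark 1.** For $u=\mathbf e_N$, this expresses the variance of the reward through local variances. We also apply it when $u$ is a row of $\Delta$. The coefficients $(u^\top R_a)_k$ are then the entries of $\Delta R$ in the interaction term. A wrong weight vector that fits the data can thus amplify only the errors of nodes with little noise, and such nodes are learned quickly.

### 4.2 The Number of Internal Vertices

Let $q_i=|\mathrm{Pa}(i)\cap\mathcal I|$. For $p\in[2,\infty]$, let $\rho_p=d^{1-1/p}$.

**Lemma 5 (Size of the Tree).**

*(a) $\sum_{i\in\mathcal I}P_i(q_i+1)=2\Pi(G)-1$, and $\Pi(G)\le2d^{L-1}$.*

*(b) The label of an internal vertex at level $\ell$ has at most $\sum_{k=1}^{L-\ell-1}d^k$ ancestors in $\mathcal I$.*

*(c) If all weight vectors have $\ell_p$ norm at most one, then for all actions $a_1,\dots,a_T$ and all levels $\ell$,*
$$\sum_{|\pi|=\ell}\Big(\sum_{t}W_\pi(a_t)^2\Big)^{1/2}\le\rho_p^\ell\sqrt T .$$

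**Remark 2.** By (a), we can afford to charge node $i$ for a linear bandit of dimension $q_i+1$. We cannot afford to charge it for its source parents.

## 5 Causal Bandits with a Known Graph

### 5.1 Algorithm $\mathtt{BranchCB}$

The algorithm takes as input $\mathcal S$ and, for each $i\in\mathcal I$, a set $C_i$ with
$$\mathrm{Pa}(i)\cap\mathcal I\subseteq C_i\subseteq\mathrm{An}(i)\cap\mathcal I.\tag{2}$$
For a known graph we take $C_i=\mathrm{Pa}(i)\cap\mathcal I$. We also discard the nodes with no path to the reward, so that $N\le M$.

Let $\Theta_i$ be the set of $\theta\in[-1,1]^N$ with at most $d$ nonzero entries, all in $C_i\cup\mathcal S$. Put
$$D_i=|C_i|+1,\qquad k_i=\min\{d,|C_i|\}+1.$$

The algorithm rejects a vector $\theta$ if some bet on its residuals $r_s(\theta)=X_{s,i}-\nu_i-\langle\theta,X_s\rangle$ wins too much. Let $K=(4dMT)^2$ and $\gamma_0=1/(16dM)$. A *grid vector* has at most $2d$ nonzero entries, each in $[-2,2]\cap K^{-1}\mathbb Z$. Let $\mathrm{clip}_\gamma$ be the projection onto $[-\gamma,\gamma]$. Node $i$ has two families of bets.

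- **Observed bets:** $h_s=\mathrm{clip}_\gamma(\lambda\langle u,X_s\rangle)$, where $u$ is a grid vector supported on $C_i\cup\mathcal S$.
- **Predicted bets:** $h_s=\mathrm{clip}_\gamma(\lambda(u_0+\langle u,\tilde\mu_s\rangle))$, where $u$ is a grid vector supported on $C_i$ and $u_0\in[-2d,2d]\cap K^{-1}\mathbb Z$. Here $\tilde\mu_s$ is the mean vector that the algorithm predicted before round $s$.

In both families, $\lambda=2^j/20$ and $\gamma=2^{-j'}\gamma_0$ with integers $0\le j,j'\le\lceil\log_2T\rceil$. A family with $n$ bets has threshold $\beta=\ln(16NTn)$. Thus $\beta=O(d\iota)$ for observed bets and $\beta=O(k_i\iota)$ for predicted bets.

> **Algorithm 1: $\mathtt{BranchCB}$.** For $t=1,\dots,T$:
>
> 1. For $i\in\mathcal I$ and $c\in\{0,1\}$, let $\mathcal T_{t,i}^c=\{s<t:a_{s,i}=c\}$. Let $\Theta_{t,i}^c$ consist of all $\theta\in\Theta_i$ such that every bet of either family satisfies
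> $$\sum_{s\in\mathcal T_{t,i}^c}\big(h_sr_s(\theta)-h_s^2r_s(\theta)^2\big)\le\beta.\tag{3}$$
> If there is no such $\theta$, use $\Theta_i$.
> 2. Choose $a_t$ and $\tilde\theta_{t,i}\in\Theta_{t,i}^{a_{t,i}}$ to maximize $\tilde\mu_{t,N}$, where $\tilde\mu_t$ solves (1) with the weights $\tilde\theta_{t,i}$.
> 3. Play $a_t$, observe $X_t$, and store $\tilde\mu_t$.

**Computation.** Our guarantees are statistical, and the algorithm is not efficient. Even with known weights, finding the best action is NP-hard at depth three. Given an undirected graph, use a node $x_u=\pm1$ for each vertex and a node $\pm(x_u-x_v)$ for each edge, with signs chosen by the action. The largest sum of the edge nodes is twice the maximum cut.

### 5.2 Regret Upper Bound

**Theorem 6 (Regret Upper Bound).** *Under (2), with probability at least $1-1/T$, $\mathtt{BranchCB}$ satisfies*
$$\mathrm{Regret}(T)\le O(\iota^{3/2})\sum_{i\in\mathcal I}\sigma_i\Big(k_iD_i\sum_{t=1}^Tw_i(a_t)^2\Big)^{1/2}+\Lambda .$$

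**Corollary 7.** *There is an absolute constant $c$ such that, for a known graph and $T\ge d^{cL}$, the expected regret of $\mathtt{BranchCB}$ is*

*(a) $O(\Pi(G)\sqrt T\log^{3/2}T)$;*

*(b) $O(d\rho_p^{L-2}\sqrt T\log^{3/2}T)$, if all weight vectors have $\ell_p$ norm at most one for some $p\in[2,\infty]$.*

**Remark 3.** The coefficient $d\rho_p^{L-2}$ equals $d^{L-1}$ for $p=\infty$ and $d^{L/2}$ for $p=2$. The algorithm does not need to know $p$. By Cauchy–Schwarz and Lemma 4, the sum in Theorem 6 is also at most $(d+1)\big(N\sum_t\mathrm{Var}_{a_t}(X_N)\big)^{1/2}$ on a known graph. The leading term therefore has no explicit dependence on depth when the reward has bounded variance.

**Outline of the Analysis.** Optimism and Lemma 3 bound the regret by local errors at the *predicted* means, weighted by the *true* effects. Predicted bets test these local errors with a small threshold. The data, however, come from the true means. Observed bets and Lemma 4 show that the resulting discrepancy sums to $\Lambda$ over all rounds (Lemma 15). Hence no constant is lost from layer to layer.

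For the worst case over known graphs, a simpler algorithm has a smaller additive term.

**Theorem 8 (Short Horizons).** *For known graphs there is an algorithm with expected regret $O(\iota\, d^{L-1}\sqrt T+\iota^2d^{L+1})$.*

### 5.3 Regret Lower Bound

**Theorem 9 (Regret Lower Bound).** *Fix any algorithm that knows the graph.*

*(a) For every $G$ and $T\ge L^2$, some instance on $G$ has expected regret $\Omega(\Pi(G)\sqrt T)$.*

*(b) For every $p\in[2,\infty]$ and $T\ge d^2$, some instance with $N\le2d^{L-1}$ and weight vectors of $\ell_p$ norm at most one has expected regret $\Omega(d\rho_p^{L-2}\sqrt T)$.*

**Remark 4.** Both parts match Corollary 7 up to $\log^{3/2}T$. The complete layered graph with $L$ layers of $d$ nodes below the reward has $\Pi(G)\ge d^{L-1}$. The worst case is thus attained with only $dL+1$ nodes.

## 6 Causal Bandits with an Unknown Graph

### 6.1 Algorithm

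As in Yan and Tajer (2024), first play each of $0,\mathbf e_1,\dots,\mathbf e_N$ for
$$n_0=\lceil32M^2\eta^{-2}\ln(2N(N+1)T)\rceil$$
rounds. Declare $j$ a descendant of $i$ if the empirical means of $X_j$ under $\mathbf e_i$ and $0$ differ by more than $\eta/2$. Declare $i$ a source if it has no declared descendant. Then run $\mathtt{BranchCB}$, taking for $C_i$ all declared strict ancestors of $i$. The parent sets are never estimated separately.

### 6.2 Regret Upper Bound

**Theorem 10.** *Under Assumption 1, this algorithm has expected regret*
$$O\big(d^{L-1}\sqrt T\,\iota^{3/2}\big)+(1+\eta^{-2})\Lambda.$$

**Remark 5.** The set $C_i$ can be exponentially larger than $\mathrm{Pa}(i)$. In Theorem 6, however, its size enters only through the factor $\sqrt{k_iD_i}$ of node $i$, and these factors do not multiply along paths. Nodes with many ancestors occur near the root of the tree, where there are few vertices.

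### 6.3 Regret Lower Bound

**Theorem 11.** *For $T\ge d^2$, every algorithm has expected regret $\Omega(d^{L-1}\sqrt T)$ on some instance with $N\le2d^{L-1}$ that satisfies Assumption 1 with $\eta=1/2$.*

**Remark 6.** Here $\eta$ does not shrink with $T$. Theorem 10 is therefore optimal for large $T$, up to $\log^{3/2}T$.

## 7 Conclusion and Future Work

We have determined the minimax regret of linear causal bandits with soft interventions, up to logarithmic factors and for large horizons. On a known graph it is governed by the number of internal vertices of the unrolled tree. Under intervention regularity, not knowing the graph leaves the worst-case rate unchanged.

Three questions remain. We have not optimized the additive term $\Lambda$ or the logarithmic factors. We do not know the exact rate for unknown graphs without Assumption 1. Finally, the instances in Theorems 2, 9(b) and 11 contain noiseless nodes, and it would be useful to know the rates when every noise variance is bounded below.

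# Appendix

## A Proofs for Properties of the Unrolled Tree

*Proof of Lemma 3.* Equation (1) gives $(I-B)(\mu-\tilde\mu)=\Delta\tilde\mu$ and $(I-\tilde B)(\mu-\tilde\mu)=\Delta\mu$. These are the first two forms. Substituting $\tilde R=R-\tilde R\Delta R$ into the second gives the third. ∎

*Proof of Lemma 4.* We have $\langle u,X\rangle=\sum_k(u^\top R_a)_k\varepsilon_k$, and the noises are independent. ∎

*Proof of Lemma 5.* (a) The sum $\sum_iP_iq_i$ counts every internal vertex except the root once, as a child. Internal vertices have level at most $L-1$, and level $\ell$ has at most $d^\ell$ vertices.

(b) Suppose an ancestor in $\mathcal I$ reaches the label by a path of $k\ge1$ edges. That ancestor has a parent, so $\ell+k+1\le L$. At most $d^k$ paths of $k$ edges end at the label.

(c) Every weight vector has squared Euclidean norm at most $d^{1-2/p}$. By induction on $\ell$, $\sum_{|\pi|=\ell}W_\pi(a)^2\le d^{(1-2/p)\ell}$ for every $a$. Cauchy–Schwarz over the at most $d^\ell$ vertices completes the proof. ∎

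## B Proofs for Known Graphs

### B.1 Proof of the Regret Upper Bound

This subsection uses only (2), so it also applies to unknown graphs.

Write $B_t,R_t,\mu_t$ for the true quantities under $a_t$, and $\tilde B_t,\tilde R_t,\tilde\mu_t$ for the optimistic ones. Let $\Delta_t=B_t-\tilde B_t$ have rows $\Delta_{t,i}$, which vanish for sources. Let $\xi_{s,i}=\varepsilon_{s,i}-\nu_i$. The symbols $\mathbb E_s$ and $\mathrm{Var}_s$ refer to a fresh draw of $X$ under $a_s$, with everything else held fixed.

By (2), every edge of $\tilde B_t$ leads to a node of greater depth in $G$. The absolute row sums of $\tilde R_t$ are therefore at most $M$, and $X_t,\mu_t,\tilde\mu_t\in[-M,M]^N$. Every $\Delta\in\Theta_i-\Theta_i$ has $\|\Delta\|_1\le2d$, so $|\langle\Delta,x\rangle|\le2dM$ on this cube.

Define
$$\phi_{\lambda,\gamma}(x)=x\,\mathrm{clip}_\gamma(\lambda x)=\min\{\lambda x^2,\gamma|x|\}.$$
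This function is $2\gamma$-Lipschitz and has the following properties.

- **(P1)** $|x|\le\sqrt{\phi(x)/\lambda}+\phi(x)/\gamma$.
- **(P2)** $\phi(\mathbb EZ)\le2\,\mathbb E\phi(Z)$. Indeed, the convex function $\int_0^x\mathrm{clip}_\gamma(\lambda y)\,dy$ lies between $\phi/2$ and $\phi$.
- **(P3)** The map $y\mapsto\phi(\sqrt y)$ is nondecreasing, concave and zero at zero, hence subadditive.
- **(P4)** If $\lambda\ge1/20$ and $|x|\le2dM$, then $x^2\le\Lambda\,\phi_{\lambda,\gamma_0}(x)$.

Let $\lambda_i$ be the largest value of $\lambda$ used by the algorithm with $20\sigma_i^2\lambda\le1$. It exists because $\sigma_i\le1$, and it satisfies
$$\lambda_i\le T,\qquad 1/\lambda_i\le40\sigma_i^2+20/T.\tag{4}$$
Write $\phi_i=\phi_{\lambda_i,\gamma_0}$.

#### B.1.1 Concentration

**Lemma 12.** *With probability at least $1-1/T$, the following hold for all $i\in\mathcal I$, $c$ and $t$, and all grid vectors $u$ supported on $C_i\cup\mathcal S$. Sums run over $s\in\mathcal T_{t,i}^c$.*

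*(a) The true vector $\theta_i^c$ satisfies (3) for every bet.*

*(b) Every bet satisfies $\sum(2h_s^2\xi_{s,i}^2-h_s\xi_{s,i})\le5\sigma_i^2\sum h_s^2+\beta$.*

*(c) $\sum\mathbb E_s\phi_i(\langle u,X\rangle)\le2\sum\phi_i(\langle u,X_s\rangle)+\Lambda$.*

*(d) Every predicted bet with level $\gamma$ satisfies $|\sum h_s\langle u,X_s-\mu_s\rangle|\le\gamma\big(\sum\mathrm{Var}_s\langle u,X\rangle+\Lambda\big)$.*

*Proof.* We use Ville's inequality: a nonnegative supermartingale starting at one ever exceeds $e^x$ with probability at most $e^{-x}$.

By (2), a bet $h_s$ of node $i$ is determined by the past and by the round-$s$ noises of the other nodes. Condition on these. Then $Z=h_s\xi_{s,i}$ has mean zero and variance $h_s^2\sigma_i^2$, and $|Z|\le1/4$.

For (a), use $e^{Z-Z^2}\le1+Z$. For (b), the variable $Y=2Z^2-Z$ satisfies $|Y|\le\frac32|Z|\le1$. Hence
$$\mathbb Ee^Y\le1+\mathbb EY+\mathbb EY^2\le e^{5h_s^2\sigma_i^2}.$$
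By the choice of $\beta$ and a union bound, each of (a) and (b) fails with probability at most $1/(4T)$.

For the other parts, condition on the past only. In (c), $Z=\phi_i(\langle u,X_s\rangle)$ lies in $[0,1]$, so $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. In (d), $h_s$ is determined by the past. The variable $Y=\pm(\gamma_0/\gamma)h_s\langle u,X_s-\mu_s\rangle$ is therefore centered, and $|Y|\le1$. So $\mathbb Ee^Y\le\exp(\gamma_0^2\mathrm{Var}_s\langle u,X\rangle)$. Both parts involve $e^{O(d\iota)}$ supermartingales. Taking $x=O(d\iota)$ makes each part fail with probability at most $1/(4T)$. ∎

We work on this event for the rest of the subsection.

Fix $\theta\in\Theta_{t,i}^c$, and put $\Delta=\theta_i^c-\theta$ and $y_s=\langle\Delta,X_s\rangle$. Then $r_s(\theta)=\xi_{s,i}+y_s$. Consider the *exact* bets
$$\mathrm{clip}_\gamma(\lambda_i\langle\Delta,X_s\rangle)\qquad\text{and}\qquad\mathrm{clip}_\gamma(\lambda_i\langle\Delta,\tilde\mu_s\rangle).$$
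In the second, the sources contribute a constant, because $\tilde\mu_{s,j}=\nu_j$ for $j\in\mathcal S$. Rounding $\Delta$ and this constant to the grid changes the inner products by at most $(2dM+1)/K\le1/(4dMT^2)$. Each exact bet is thus within $1/(4dMT)$ of a bet in the corresponding family.

Combine (3), Lemma 12(b) and $r_s^2\le2\xi_{s,i}^2+2y_s^2$. For either exact bet, this gives
$$\sum h_sy_s\le2\beta+1+5\sigma_i^2\sum h_s^2+2\sum h_s^2y_s^2,\tag{5}$$
where the term $1$ covers the rounding.

#### B.1.2 A Potential Lemma

**Lemma 13.** *Let $\phi=\phi_{\lambda,\gamma}$ with $\lambda\le T$. Let $(v_t,z_t)$ be a sequence of at most $T$ pairs of vectors in $\mathbb R^D$, all of Euclidean norm at most $Z$, where $Z\ge2$. Suppose that for every $t$,*
$$\phi(\langle v_t,z_t\rangle)\le1\qquad\text{and}\qquad\sum_{s<t}\phi(\langle v_t,z_s\rangle)\le Q.$$
*Then $\sum_t\phi(\langle v_t,z_t\rangle)=O\big((Q+1)D\log^2(TZ)\big)$.*

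*Proof.* Let $\alpha=(TZ)^{-2}$. An index with $\|z_t\|_2^2\le\alpha$ contributes at most $1/T$.

Place the other indices, in order, into buckets $1,2,\dots$. A bucket has the matrix $V=\alpha I+\sum z_sz_s^\top$, summed over its current members. Index $t$ goes into the first bucket with $z_t^\top V^{-1}z_t>1$. Each insertion at least doubles $\det V$, so a bucket receives at most $n=D\log_2(1+T^3Z^4)$ indices.

Suppose $t$ goes into bucket $j+1\ge2$. For each of the $j$ earlier buckets, Cauchy–Schwarz gives
$$\langle v_t,z_t\rangle^2\le v_t^\top Vv_t\le T^{-2}+\sum_{s\text{ in the bucket}}\langle v_t,z_s\rangle^2.$$
Apply (P3) and average over these buckets to get $\phi(\langle v_t,z_t\rangle)\le1/T+Q/j$. The total is at most $1+n+nQ\sum_{j\le T}1/j$. ∎

We always apply this lemma separately to the rounds with $a_{t,i}=0$ and those with $a_{t,i}=1$. In each application, $\log(TZ)=O(\iota)$ and $\phi\le2dM\gamma_0\le1$.

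#### B.1.3 Coarse Estimates

**Lemma 14.** *For $\theta\in\Theta_{t,i}^c$ and $\Delta=\theta_i^c-\theta$,*
$$\sum_{s\in\mathcal T_{t,i}^c}\langle\Delta,X_s\rangle^2\le\Lambda,\qquad\sum_{s\in\mathcal T_{t,i}^c}\mathrm{Var}_s\langle\Delta,X\rangle\le\Lambda.\tag{6}$$
*Moreover, for every $i\in\mathcal I$,*
$$\sum_{t=1}^T\phi_i(\langle\Delta_{t,i},\mu_t\rangle)\le\Lambda,\qquad\sum_{t=1}^T\mathrm{Var}_t\langle\Delta_{t,i},X\rangle\le\Lambda.\tag{7}$$

*Proof.* Use (5) with $h_s=\mathrm{clip}_{\gamma_0}(\lambda_iy_s)$. Then $h_sy_s=\phi_i(y_s)\le1/8$ and $h_s^2\le\lambda_i\phi_i(y_s)$. Each of the last two terms of (5) is at most a quarter of the left side, so $\sum\phi_i(y_s)\le4\beta+2$.

Apply Lemma 12(c) to the rounding of $\Delta$. Since $\phi_i$ is Lipschitz, this gives $\sum\mathbb E_s\phi_i(\langle\Delta,X\rangle)\le\Lambda$. Now (P4) yields (6), and (P2) yields $\sum\phi_i(\langle\Delta,\mu_s\rangle)\le\Lambda$. Lemma 13 with $v_t=\Delta_{t,i}$ and $z_s=\mu_s$ proves the first bound in (7).

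For the second bound, fix $k$ and put $z_s=\sigma_kR_s\mathbf e_k$. By Lemma 4 and (6), $\sum\langle\Delta,z_s\rangle^2\le\Lambda$. Lemma 13 with $\phi_{1,\gamma_0}$, followed by (P4), gives $\sum_t\langle\Delta_{t,i},z_t\rangle^2\le\Lambda$. Sum over $k$ and use Lemma 4 again. ∎

#### B.1.4 Errors Interact at Second Order

**Lemma 15.** *Let $u_1,\dots,u_T$ be any vectors, possibly depending on the whole run, with $\|u_s\|_1\le2d$ and $\sum_s\mathrm{Var}_s\langle u_s,X\rangle\le\Lambda$. Then*
$$\sum_{s=1}^T|\langle u_s,\mu_s-\tilde\mu_s\rangle|\le\Lambda .$$

*Proof.* Put $m_s=\Delta_s\mu_s$ and $g_s=R_s^\top u_s$, so that $\|g_s\|_1\le2dM$. Sums over $k$ below run over $\mathcal I$, since $m_{s,k}=0$ for sources. By (7), $\sum_{s,k}\phi_k(m_{s,k})\le\Lambda$. By (4) and the law of total variance,
$$\sum_{s,k}\frac{g_{s,k}^2}{\lambda_k}\le40\sum_s\mathrm{Var}_s\langle u_s,X\rangle+20(2dM)^2\le\Lambda .$$
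Hence (P1) and Cauchy–Schwarz give
$$\sum_s|u_s^\top R_sm_s|\le\Big(\sum_{s,k}\frac{g_{s,k}^2}{\lambda_k}\Big)^{1/2}\Big(\sum_{s,k}\phi_k(m_{s,k})\Big)^{1/2}+\frac{2dM}{\gamma_0}\sum_{s,k}\phi_k(m_{s,k})\le\Lambda.\tag{8}$$

By the second bound in (7), inequality (8) also applies to the sequence $u_s=\Delta_{s,i}$, for each $i$. Thus $\sum_s\|\Delta_sR_sm_s\|_\infty\le\Lambda$. Finally, the third form in Lemma 3 gives
$$|\langle u_s,\mu_s-\tilde\mu_s\rangle|\le|u_s^\top R_sm_s|+2dM\|\Delta_sR_sm_s\|_\infty .$$
Summing over $s$ proves the claim. ∎

#### B.1.5 Proof of Theorem 6

**Step 1: Regret decomposition.** Let $e_{t,i}=\langle\Delta_{t,i},\tilde\mu_t\rangle$. By Lemma 12(a), $\tilde\mu_{t,N}\ge\max_a\mu_N(a)$. The first form in Lemma 3 then gives
$$\mathrm{Regret}(T)\le\sum_{i\in\mathcal I}\sum_t|w_i(a_t)|\,|e_{t,i}|.\tag{9}$$

**Step 2: Errors at past predictions.** Fix $t$ and $i$, and let $c=a_{t,i}$ and $\Delta=\Delta_{t,i}$. Sums in this step run over $s\in\mathcal T_{t,i}^c$. For a level $\gamma$ used by the algorithm, put
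$$x_s=\langle\Delta,\tilde\mu_s\rangle,\qquad h_s=\mathrm{clip}_\gamma(\lambda_ix_s),\qquad\Phi=\sum\phi_{\lambda_i,\gamma}(x_s).$$
Since $\Phi=\sum h_sx_s$,
$$\Phi=\sum h_sy_s-\sum h_s\langle\Delta,X_s-\mu_s\rangle-\sum h_s\langle\Delta,\mu_s-\tilde\mu_s\rangle.$$
We bound the three sums in turn.

- By (5) for predicted bets and by (6), the first is at most $O(k_i\iota)+\Phi/4+\gamma^2\Lambda$.
- Apply Lemma 12(d) to the roundings of $h_s$ and $\Delta$. With (6), this bounds the second in absolute value by $\gamma\Lambda+2$.
- Apply Lemma 15 with $u_s=\Delta$ on $\mathcal T_{t,i}^c$ and $u_s=0$ elsewhere, as (6) permits. This bounds the third in absolute value by $\gamma\Lambda$.

Therefore $\Phi\le O(k_i\iota)+\gamma\Lambda_1$, where $\Lambda_1=(NM\iota)^{O(1)}$ is deterministic and does not depend on $\gamma$.

If $T<\Lambda_1$, the theorem follows from $\mathrm{Regret}(T)\le2MT$. Otherwise the algorithm uses some level at most $1/\Lambda_1$. Let $\gamma$ be the largest such level. Then $\Phi=O(k_i\iota)$ and $1/\gamma\le\Lambda$.

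**Step 3: Errors at current predictions.** The quantity $\langle\Delta_{t,i},\tilde\mu_s\rangle$ is a linear function of $z_s=(1,(\tilde\mu_{s,j})_{j\in C_i})\in\mathbb R^{D_i}$. Step 2 and Lemma 13 give
$$\sum_t\phi_{\lambda_i,\gamma}(e_{t,i})=O(k_iD_i\iota^3).$$
By (P1) and Cauchy–Schwarz,
$$\sum_t|w_i(a_t)||e_{t,i}|\le O\Big(\frac{k_iD_i\iota^3}{\lambda_i}\sum_tw_i(a_t)^2\Big)^{1/2}+\Lambda.$$
By (4), $\lambda_i^{-1/2}\le7\sigma_i+5/\sqrt T$. The part $5/\sqrt T$ contributes at most $\Lambda$, because $|w_i|\le M$. Substituting into (9) completes the proof. ∎

#### B.1.6 Proof of Corollary 7

The failure event adds at most $2M$ to the expected regret. Recall that $N\le M$. For $T\ge d^{cL}$ with $c$ large enough, $\iota=O(\log T)$ and $\Lambda=O(\sqrt T)$. On a known graph, $k_i=D_i=q_i+1$. Part (a) now follows from $|w_i|\le P_i$ and Lemma 5(a).

For (b), let $J_\ell$ be the largest value of $\sqrt{k_iD_i}$ among the labels of internal vertices at level $\ell$, or zero if there are none. The path rule, the triangle inequality and Lemma 5(c) give
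$$\sum_{i\in\mathcal I}\sigma_i\Big(k_iD_i\sum_tw_i(a_t)^2\Big)^{1/2}\le\sqrt T\sum_{\ell=0}^{L-1}J_\ell\,\rho_p^\ell.\tag{10}$$
We have $J_\ell\le d+1$ at every level, and $J_{L-1}\le1$ by Lemma 5(b). Since $\sqrt2\le\rho_p\le d$, the right side is $O(d\rho_p^{L-2}\sqrt T)$. ∎

### B.2 Proof of Theorem 8

Call $i\in\mathcal I$ *shallow* if $q_i=0$, and *deep* otherwise. Let $U_i$ be the number of directed paths ending at $i$, including the trivial one. Put $S_i=\sum_{j\in\mathrm{Pa}(i)}U_j$. Then $|X_i|\le U_i$. Counting pairs of tree vertices with one strictly below the other gives $\sum_iP_iS_i\le2Ld^L$.

**Shallow nodes.** Fix a mechanism, with weight vector $\theta$ restricted to the parents. Let $(x_k,y_k)$ be the parent values and the node value at its $k$-th use. These pairs are i.i.d., because each action is chosen before the noise of its round. Run the Widrow–Hoff update
$$b_1=0,\qquad b_{k+1}=b_k+x_k(y_k-\nu_i-\langle b_k,x_k\rangle)/d.$$
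Let $e_k=\langle\theta-b_k,x_k\rangle$, and let $\xi_k$ be the centered noise. As in Cesa-Bianchi et al. (1996), expanding the square and using $\|x_k\|_2^2\le d$ gives
$$\|\theta-b_{k+1}\|_2^2\le\|\theta-b_k\|_2^2+(\xi_k^2-e_k^2)/d.$$
Hence $\sum_{k\le n}\mathbb Ee_k^2\le d^2+n$.

The learner can compute $y_k-\langle b_k,x_k-\mathbb Ex_k\rangle$, because the means of the sources are known. This quantity differs from the node's mean by the martingale difference $\xi_k+\langle\theta-b_k,x_k-\mathbb Ex_k\rangle$. Its average over $n$ uses therefore has variance at most $(2n+d^2)/n^2$.

Split the first $n$ uses into $\Theta(\iota)$ blocks, run this estimator on each block, and take the median. This gives a confidence interval of width $O(\sqrt{\iota/n}+d\iota/n)$. If there are fewer uses than blocks, use $[-d-1,d+1]$. Over all rounds, the widths for the mechanisms played sum to $O(\sqrt{\iota T}+d\iota^2)$.

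**Deep nodes.** For each mechanism, regress $X_i-\nu_i$ on the parent values $x$, with ridge matrix $V=I+\sum xx^\top$. Theorem 2 of Abbasi-Yadkori et al. (2011) states that, for conditionally 1-subgaussian noise, with probability $1-\delta$ and at all times,
$$\|\hat\theta-\theta\|_V\le\sqrt{\ln\det V+2\ln(1/\delta)}+\|\theta\|_2.$$
For $\delta=1/(4NT)$, this gives an ellipsoid of radius $O(\sqrt{d\iota})$.

Each round multiplies $\det V$ by $1+\|x\|_{V^{-1}}^2$, and $\ln\det V=O(d\iota)$. So $O(d\iota)$ rounds have $\|x\|_{V^{-1}}>1$, and the squared norms in the other rounds sum to $O(d\iota)$. When the ellipsoids are valid, any choices $\tilde\theta_t$ in them with entries in $[-1,1]$ thus satisfy
$$\sum_t|\langle\tilde\theta_t-\theta,x_t\rangle|=O(d\iota\sqrt T+d\iota S_i).$$

**Regret.** Intersect the intervals with $[-d-1,d+1]$ and the ellipsoids with the unit cube, using the whole range if an intersection is empty. Play optimistically over the means of shallow nodes and the weights of deep nodes. All confidence sets are valid with probability at least $1-1/T$.

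Regard shallow nodes as sources of the optimistic model. The vector $(I-\tilde B_t)(\tilde\mu_t-\mu_t)$ then has entry $\tilde\mu_{t,i}-\mu_{t,i}$ at a shallow node, $-\langle\Delta_{t,i},\mu_t\rangle$ at a deep node, and zero at a source. Also $|(\tilde R_t)_{Ni}|\le P_i$ and $|\langle\Delta_{t,i},\mu_t\rangle|\le\mathbb E_t|\langle\Delta_{t,i},X\rangle|$. The expected regret is therefore at most
$$2M+\sum_{\text{shallow}}P_i\,O(\sqrt{\iota T}+d\iota^2)+\sum_{\text{deep}}P_i\,O(d\iota\sqrt T+d\iota S_i).$$
Deep labels occur only at levels up to $L-2$, so $\sum_{\text{deep}}P_i\le2d^{L-2}$. Together with $\Pi(G)\le2d^{L-1}$ and $L=O(\iota)$, this proves the theorem. ∎

### B.3 Regret Lower Bound

We use Assouad's method, as for linear bandits on a hypercube (Lattimore and Szepesvári, 2020, Chapter 24). To keep the noise bounded, take the density
$$f(x)=4\cos^2\big(2\pi(x-\tfrac34)\big)\quad\text{on }[\tfrac12,1],$$
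which has mean $3/4$.

**Lemma 16.** *Suppose two instances differ only in the weights of one node, whose noise has density $f$. Suppose its conditional mean given its parents always differs by at most $\delta$ between them. Then, for any algorithm, the laws of the $T$-round transcript are within $2\pi\delta\sqrt T$ in total variation.*

*Proof.* The function $\sqrt f$ is absolutely continuous on $\mathbb R$, with $\int((\sqrt f)')^2=4\pi^2$. Hence $\int\sqrt{f(x)f(x-y)}\,dx\ge1-2\pi^2y^2$. All other conditional laws agree in the two instances. Integrating out the variables in reverse order of generation shows that the transcripts have Hellinger affinity $A\ge1-2\pi^2\delta^2T$. Their total variation distance is at most $\sqrt{2(1-A)}$. ∎

*Proof of Theorem 9(a).* Give every noise the density $f$. Let $\delta=1/(4\pi\sqrt T)$, and draw $b\in\{0,1\}^N$ uniformly. At $i\in\mathcal I$, mechanism $b_i$ has weight $1$ on every parent. The other mechanism has weight $1-\delta/S_i$ on every parent, with $U_i$ and $S_i$ as in Appendix B.2.

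Every path has weight at least $1-L\delta\ge1/2$, so $\mu_j(a)\ge\frac38U_j$. The action $b$ is optimal, and $w_i(b)=P_i$. By Lemma 3,
$$\mu_N(b)-\mu_N(a)=\sum_{i\in\mathcal I}P_i\mathbf 1\{a_i\ne b_i\}\frac{\delta}{S_i}\sum_{j\in\mathrm{Pa}(i)}\mu_j(a)\ge\frac{3\delta}8\sum_{i\in\mathcal I}P_i\mathbf 1\{a_i\ne b_i\}.$$
Flipping $b_i$ changes the conditional mean of $X_i$ by at most $\delta$. By Lemma 16, it changes the law of the transcript by at most $1/2$. Thus $\Pr(a_{t,i}\ne b_i)\ge1/4$ for all $t$ and $i\in\mathcal I$. The expected regret, averaged over $b$, is at least $\frac3{32}\delta T\,\Pi(G)$. ∎

*Proof of Theorem 9(b).* Take a complete $d$-ary tree with levels $0,\dots,L-1$, with edges directed towards the reward at its root. Add one source, identically equal to $1$, as the parent of every node at level $L-1$. Let $\delta=1/(8\pi\sqrt T)$, so that $\delta d\le1/4$. There are three kinds of non-source nodes.

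- A *switch* is a node at level $L-1$. It is noiseless, with weight $1$ under mechanism $0$ and weight $1/2$ under mechanism $1$. Each switch $j$ has an independent uniform sign $b_j$.
- A *hub* is a node at level $L-2$, with noise density $f$. Its weights are all $-d^{-1/p}$ under mechanism $0$. Under mechanism $1$, its weight on switch $j$ is $\delta b_j$.
- Every other node is noiseless. Its weights are all $d^{-1/p}$ under mechanism $0$ and all zero under mechanism $1$.

All weight vectors have $\ell_p$ norm at most one. Call switch $j$ *wrong* if its setting does not maximize $b_jX_j$.

The mean reward is a sum of hub means, each with coefficient either $W=d^{-(L-2)/p}$ or zero. The best mean of a hub is at least $3/4-\delta d$, and one action attains the best contribution of all hubs at once.

A hub with coefficient $W$ and mechanism $1$ loses $W\delta/2$ for each wrong switch. A hub under mechanism $0$ has mean at most $3/4-\rho_p/2$. So a hub with mechanism $0$ or coefficient zero loses at least $W\delta d/2$. In all cases, the regret of a round is at least $W\delta/2$ times the number of wrong switches.

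Flipping $b_j$ changes the conditional mean of one hub by at most $2\delta$. By Lemma 16, each switch is wrong in each round with probability at least $1/4$. The expected regret, averaged over the signs, is at least
$$d^{L-1}W\delta T/8=d\rho_p^{L-2}\sqrt T/(64\pi).\qquad∎$$

## C Proofs for Unknown Graphs

### C.1 Proof of Theorem 10

By Hoeffding's inequality, with probability at least $1-1/T$, every empirical mean in the first phase has error less than $\eta/4$. Intervening on a source changes nothing. Intervening on $i\in\mathcal I$ changes only the means of its descendants, each by at least $\eta$. The first phase therefore recovers $\mathcal S$ and the sets $C_i=\mathrm{An}(i)\cap\mathcal I$. Its regret is at most $2M(N+1)n_0\le(1+\eta^{-2})\Lambda$.

Condition (2) now holds. Apply Theorem 6 and (10) with $p=\infty$. By Lemma 5(b), $J_{L-1}\le1$. For $\ell\le L-2$, the same lemma gives
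$$J_\ell\le\sqrt{2d\cdot2d^{L-\ell-1}}=2d^{(L-\ell)/2}.$$
Hence
$$\sum_\ell J_\ell d^\ell\le d^{L-1}+2\sum_{\ell=0}^{L-2}d^{(L+\ell)/2}\le8d^{L-1}.$$
The two failure events add at most $4M$ to the expected regret. ∎

### C.2 Proof of Theorem 11

It suffices to check Assumption 1 for the instances of Theorem 9(b) with $p=\infty$. Under the action $0$, every non-source node reaches each of its descendants by a unique path, of weight $\pm1$. An intervention on one node therefore shifts all its descendants by the same absolute amount.

For a switch this amount is $1/2$. For a hub it is at least $d-\delta d\ge1$. For a node $k\ge1$ levels closer to the reward than the hubs, it is $d^k(d-3/4)\ge1$. ∎

### C.3 Proof of Theorem 2

We embed a $J$-armed bandit, where $J=2^{L-3}\ge16$, and adapt the argument of Auer et al. (2002).

**Construction.** One source is identically $1$. It feeds $J$ switches $x_j\in\{0,1\}$, each equal to its own action bit. Unless stated otherwise, the remaining nodes are noiseless and have two identical mechanisms.

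- A binary tree with $L-3$ layers computes $n=\sum_jx_j$.
- In a second such tree, each node copies one of its two parents, as selected by its action bit. The output $x$ is the value of a switch chosen by the learner.
- A penalty node, at depth $L-1$, equals $x-n/2$.
- A node $y$, with noise density $f$, has a single parent $x_{j^*}$ with weight $\delta$. The index $j^*$ is hidden.
- The node $y$ feeds $L-3$ completely connected layers with unit weights. The last layer has $d-1$ nodes, and the others have $d$.

The reward is the sum of the last layer and the penalty node. The graph has in-degree at most $d$ and depth $L$. The total effect of $y$ is $P=d^{L-4}(d-1)\ge d^{L-3}/2$, and the hypothesis on $T$ gives $T\ge P^2J$. The regret of a round is at least
$$P\delta(1-x_{j^*})+\tfrac12\max\{n-1,0\}.$$

**Analysis.** Consider first the null instance, with $\delta=0$. If the expected regret there is at least $T/2\ge P\sqrt{JT}/2$, we are done. Otherwise $\mathbb E\sum_tn_t\le2T$, so some switch $j$ is on for at most $2T/J$ rounds in expectation.

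Let $m=8T/J\le T/2$, and let $F$ be the event that switch $j$ is on for more than $m$ rounds. By Markov's inequality, $F$ has probability at most $1/4$ in the null instance.

Now take $j^*=j$ and $\delta=1/(8\pi\sqrt m)$. Draw the values of $y$ in rounds with $x_j=1$ from a separate i.i.d. sequence. The two instances differ only in the law of this sequence. The event $F$ is determined by its first $\lfloor m\rfloor$ terms and by randomness common to both instances. The affinity bound in Lemma 16 therefore shows that $F$ now has probability at most $1/4+2\pi\delta\sqrt m=1/2$.

Outside $F$, the regret is at least $P\delta T/2$. The expected regret is thus at least
$$P\delta T/4=\Omega(P\sqrt{JT})=\Omega(2^{L/2}d^{L-3}\sqrt T).\qquad∎$$
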